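\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Gd}{\mathcal{G}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\hl}{\hat{\lambda}}

\title{Estimated Momentum Beats Optimal Momentum in\\ Stochastic Variance-Reduced Heavy Ball Power Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance-reduced heavy ball power iteration of Kim and Klabjan sets its momentum from the second eigenvalue $\lambda_2$ of the covariance matrix. When $\lambda_2$ is unknown, they substitute an estimate built from the last two outer iterates. We ask how much this substitution loses and find that it can gain a polynomial factor. Consider $n$ data vectors of squared norm at most $R$, with top eigenvalue $1$ and eigen-gap $\Delta$. With the estimate, and a cap on it that is inactive near the solution, the algorithm reads $\tilde{\mathcal O}(n+\sqrt{nR}/\Delta)$ data vectors per digit of accuracy from a constant-angle start, provided $n\ge\tilde\Omega(R)$. With the true $\lambda_2$, there are datasets on which every step size, epoch length and mini-batch size requires $\Omega(\min\{n/\Delta,R/\Delta^2\})$. The estimate does not owe its success to being accurate. On a second family of datasets, with identical parameters, the true value almost surely fails to give convergence, the estimate gives linear convergence with high probability, and on the convergent runs the estimate does not tend to $\lambda_2$. The reason is that the error of the estimate measures the noise injected in one epoch and makes the next epoch remove it.
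\end{abstract}

\section{Introduction}

Principal component analysis (PCA) of data vectors $a_1,\ldots,a_n\in\mathbb R^d$ asks for the leading eigenvector $u_1$ of $C=\frac1n\sum_i a_ia_i^T$. Let $\lambda_1>\lambda_2\ge\cdots\ge\lambda_d\ge0$ be the eigenvalues of $C$, let $\Delta=\lambda_1-\lambda_2$, and let $R=\max_i\|a_i\|^2$. In this section we take $\lambda_1=1$. The \emph{cost} of a method is the number of data vectors it reads per constant-factor reduction of the error.

Power iteration has cost $\mathcal O(n/\Delta)$. The heavy ball update $w_{t+1}=2Cw_t-\beta w_{t-1}$ of Xu et al.\ \cite{xu} lowers this to $\mathcal O(n/\sqrt\Delta)$ at the optimal momentum $\beta=\lambda_2^2$. In another direction, Shamir \cite{shamir} used variance reduction \cite{jz} to obtain VR-PCA, whose cost $\mathcal O(n+R^2/\Delta^2)$ separates $n$ from $\Delta$. VR Power+M \cite{xu} combines the two ideas for large mini-batches. Kim and Klabjan \cite{kk19} added a step size $\eta$ and obtained VR HB Power, which allows mini-batches of any size. Their analysis takes $\beta=(1-\eta+\eta\lambda_2)^2$, which we call the \emph{oracle momentum}. Explicit parameter choices were given later in \cite{kk20}.

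Since $\lambda_2$ is rarely available, \cite[Section 4]{kk19} replaces it by a Rayleigh quotient formed from two consecutive outer iterates. This rule needs no additional data access. It is not analyzed in \cite{kk19}, where its good empirical behavior is attributed to the estimate approaching $\lambda_2$. On that view, the most the rule can do is catch up with the oracle. In this paper we ask whether that view is correct, and we show that it is not. The rule can be polynomially faster than the best tuning of the oracle, and there are datasets on which it converges only because the estimate keeps missing $\lambda_2$. Table~\ref{tab} gives the comparison.

\begin{table}[t]
\caption{Cost of variance-reduced power methods for $\lambda_1=1$. The variance factor $v$ is defined differently in the two papers where it appears.}
\label{tab}
\begin{center}\small
\begin{tabular}{llll}
\toprule
Algorithm & Momentum & Cost & Reference\\
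\midrule
VR-PCA & none & $\mathcal O(n+R^2/\Delta^2)$ & \cite{shamir}\\
VR Power+M & oracle & $\mathcal O(n+v/\Delta^2)$ & \cite{xu}\\
VR HB Power & oracle & $\mathcal O(n+v/\Delta^2)$ & \cite{kk20}\\
VR HB Power & oracle, any tuning & $\Omega(\min\{n/\Delta,R/\Delta^2\})$ & Theorem~\ref{thm:lower}\\
VR HB Power & estimated & $\tilde{\mathcal O}(n+\sqrt{nR}/\Delta)$ & Corollary~\ref{cor}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Other works on adaptive momentum also aim at the oracle value. They include adaptive Chebyshev iteration for linear systems \cite{hy} and the tuning heuristics in \cite{xu,aguie}. Rabbani et al.\ \cite{rabbani} learn $\lambda_2$ by deflation in an unaccelerated first phase, whose length depends on both $\Delta$ and $\lambda_2-\lambda_3$. The closest observation to ours is by Austin, Pollock and Zhu \cite{apz}. Working with exact products, they report that a dynamic momentum often beats the optimal static one before the asymptotic regime, and they note that an underestimate separates the second mode from the more oscillatory ones. The separation proved here is caused by noise and persists asymptotically. Two of our ideas have analogues in sampling: a fixed trajectory length causes resonance in hybrid Monte Carlo \cite{mack}, and a feedback-controlled friction absorbs gradient noise in stochastic gradient thermostats \cite{ding}.

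Our results concern the power iteration itself. Accelerated shift-and-invert \cite{garber}, which solves a sequence of linear systems, has the smaller cost $\tilde{\mathcal O}(n+n^{3/4}R^{1/4}/\sqrt\Delta)$, and we do not improve on it.

We make three contributions.
\begin{enumerate}
\item We prove what is, to our knowledge, the first convergence theorem for VR HB Power with estimated momentum. From a constant-angle start, each epoch removes the same fraction of the error as the noiseless oracle, up to an absolute constant. The admissible noise depends on $\Delta$ only through a logarithm, and neither $d$ nor $\lambda_2-\lambda_3$ appears.
\item We prove a lower bound for the oracle momentum that holds for all step sizes, epoch lengths and mini-batch sizes. It exceeds the cost with estimated momentum by a factor as large as $\tilde\Omega(\Delta^{-1/2})$.
\item We give datasets on which convergence of the iterates and consistency of the estimate almost surely exclude each other.
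\end{enumerate}

Section~\ref{sec:alg} states the algorithm, Section~\ref{sec:conv} analyzes it, and Section~\ref{sec:prac} chooses its parameters. The comparison with the oracle is in Section~\ref{sec:oracle}. All proofs are in the supplementary material.

\section{Algorithm}
\label{sec:alg}

Let $\Lambda(w)=w^TCw/\|w\|^2$. Given outer iterates $\tw_{s-1}$ and $\tw_s$, define
\begin{equation}\label{rule}
v_s=\tw_{s-1}-\frac{\tw_s^T\tw_{s-1}}{\|\tw_s\|^2}\,\tw_s,\qquad
\hl_s=\min\{\Lambda(v_s),\Lambda(\tw_s)\}.
\end{equation}
We put $\hl_s=0$ if $s=0$ or if the two iterates are linearly dependent.

The number $\Lambda(v_s)$ is the estimate of \cite{kk19}. The cap by $\Lambda(\tw_s)$ is our only change to that formula. It has no effect once $\Lambda(\tw_s)\ge(\lambda_1+\lambda_2)/2$, because $\Lambda(v_s)+\Lambda(\tw_s)\le\lambda_1+\lambda_2$ for orthogonal vectors. Both quotients are computed from $C\tw_{s-1}$ and $C\tw_s$, which the algorithm forms anyway.

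\begin{algorithm}[h]
\caption{VR HB Power \cite{kk19} with estimated or oracle momentum}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Parameters:} step size $\eta\in(0,1]$, epoch length $m\ge2$, mini-batch size $|S|$
\STATE {\bfseries Input:} data vectors $a_1,\ldots,a_n$, unit vector $\tw_0$
\FOR{$s=0,1,\ldots$}
\STATE $w_0\leftarrow\tw_s$, \quad $P\leftarrow I-w_0w_0^T/\|w_0\|^2$, \quad compute $Cw_0$ exactly
\STATE take $\hl_s$ from \eqref{rule} (estimated) or $\hl_s=\lambda_2$ (oracle)
\STATE $\beta\leftarrow(1-\eta+\eta\hl_s)^2$, \quad $w_1\leftarrow(1-\eta)w_0+\eta Cw_0$
\FOR{$t=1,\ldots,m-1$}
\STATE draw $|S|$ indices uniformly with replacement and let $C_t$ be the average of their $a_ia_i^T$
\STATE $w_{t+1}\leftarrow2\Big((1-\eta)w_t+\eta C_tPw_t+\eta\frac{w_0^Tw_t}{\|w_0\|^2}Cw_0\Big)-\beta w_{t-1}$
\ENDFOR
\STATE $\tw_{s+1}\leftarrow w_m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

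An outer iterate equal to zero stays at zero by convention, and such a run counts as not converging.

Without noise, an epoch of Algorithm~\ref{alg} applies a Chebyshev polynomial in $C$. At the oracle momentum, an eigenvalue at an interior extremum of this polynomial is damped no more than $\lambda_2$ is. Its component nevertheless changes sign during the epoch, so it moves far from the anchor $w_0$ and generates a great deal of noise. We call such a component \emph{resonant}. An estimate below $\lambda_2$ damps resonant components more strongly, at the price of slower progress on $u_2$. The analysis shows that \eqref{rule} balances these two effects.

\section{Convergence Analysis}
\label{sec:conv}

We begin with notation. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c,L$ denote positive absolute constants that may change from line to line. Let $u_1,\ldots,u_d$ be orthonormal eigenvectors of $C$, and set
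\[
b=1-\eta+\eta\lambda_1,\qquad H=\frac{\eta m^2}{b}(\lambda_1I-C),\qquad \nu_s=\frac{\eta m^2}{b}(\lambda_1-\hl_s)\in[0,m^2].
\]
The eigenvalues of $H$ are $0=h_1<h_2\le\cdots\le h_d\le m^2$. We write $\|v\|_H^2=v^THv$ and $\|v\|_*^2=\|v\|^2+\|v\|_H^2$. We also write $r(v)=\|v\|_H^2/\|v\|^2$, with $r(0)=0$.

For a given $\nu$, let $\mu=1-\nu/m^2$. Let $p_t(h)$ and $q_t(h)$ solve the recurrence $f_{t+1}=2af_t-\mu^2f_{t-1}$, where $a=1-h/m^2$, with $p_0=q_0=1$, $p_1=a$ and $q_1=2a$. Define
\[
\phi_t(h)=p_t(h)/p_t(0),\qquad\phi=\phi_m,\qquad\alpha=-\phi'(0).
\]
We divide the output of each epoch by $b^mp_m(0)$ and call the resulting outer iterates $x_s$, with $x_0=\tw_0$. An epoch is homogeneous in its starting point and \eqref{rule} depends only on directions, so $x_s$ is a positive multiple of $\tw_s$.

As in \cite{kk19}, let $K=\|\E[(C_t-C)^2]\|$. The progress of a noiseless oracle epoch, and the noise level, are measured by
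\[
\delta=\min\Big\{1,\frac{\eta m^2\Delta}{b}\Big\},\qquad
\sigma=\frac{\eta m}{b}\Big(\sqrt{\ell mK}+\frac{\ell R}{|S|}\Big),
\]
where $\ell$ is any number with $\ell\ge2+\log(m/\delta)$. Throughout this section the momentum is estimated, and we assume
\begin{equation}\label{cond}
\sigma\ell\le c_*
\end{equation}
for a sufficiently small absolute constant $c_*>0$.

Lemmas~\ref{lem:noise}--\ref{lem:rate} concern one epoch, and their expectations are conditional on the past. We write $(x,\nu)$ for $(x_s,\nu_s)$, and a superscript $+$ marks a quantity evaluated at $(x_{s+1},\nu_{s+1})$. Let $g=\|\min\{1,\alpha H\}x\|$, where the minimum is applied to the eigenvalues.

\begin{lemma}\label{lem:noise}
We have $x^+=\phi(H)x+\xi$, where
\[
\E\xi=0,\qquad\E\|\xi\|_*^2\lesssim\sigma^2g^2/\ell,\qquad(\E\|\xi\|_*^\ell)^{1/\ell}\lesssim\sigma g.
\]
\end{lemma}

The noise is thus controlled by $g$, which bounds the distance traveled by the noiseless inner iterates up to a factor of two. The next lemma relates the new estimate to the displacement $z=x-x^+$, whose mean is $\bar z=x-\phi(H)x$.

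\begin{lemma}\label{lem:est}
In every epoch, $\nu\ge\max\{h_2/2,r(x)\}$ and
\begin{equation}\label{feedback}
\|z\|_H^2\le2\nu^+\|z\|^2.
\end{equation}
Let $\mathcal A$ be the event $|u_1^Tx^+|\ge\|x^+\|/8>0$. If $\mathcal A$ holds, $\bar z\ne0$ and $\|\xi\|\le\|\bar z\|/16$, then
\begin{equation}\label{upper}
\nu^+\lesssim\|z\|_H^2/\|\bar z\|^2+r(x^+).
\end{equation}
\end{lemma}

Inequality \eqref{feedback} is the feedback that the oracle lacks. Noise that is large in the $H$-norm forces $\nu^+$ up, and a larger $\nu^+$ damps resonant components more. To quantify this, define the energy $\En$ and its noiseless dissipation $D$ by
\[
\En=\|x\|_H^2,\qquad D=\En-\|\phi(H)x\|_H^2,
\]
and let
\[
Q=\sum_{h_k\le1/2}h_k^2(u_k^Tx)^2,\qquad W=\sum_{h_k>1/2}h_k(u_k^Tx)^2,\qquad U=Q+W.
\]
For a constant $M\ge1$, set
\[
B=\begin{cases}MD,&\nu\le1,\\U,&\nu>1,\end{cases}\qquad
F=\En-\frac{B}{4M},\qquad Z=D+\mathbf 1_{\{\nu\le1\}}\frac{B^+}{4M}.
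\]
Note that $\frac34\En\le F\le\En$.

\begin{lemma}\label{lem:balance}
For a suitable absolute constant $M$, we have $\E[F^++Z/2]\le F$.
\end{lemma}

The energy itself need not decrease in expectation. The term $B$ gives advance credit for dissipation that the current estimate is about to cause, and with this credit $F$ is a supermartingale.

It remains to show that the feedback does not overreact, since $\nu\gg1$ slows progress on $u_2$ by a factor of order $\sqrt\nu$. Let $J=x^T\min\{1,H\}x$ and $\psi=1+\nu J/\En$, with $\psi=1$ if $\En=0$. The factor $\psi$ is large when $\nu$ is larger than the current iterate warrants.

\begin{lemma}\label{lem:rate}
There is an absolute constant $c_1\in(0,1/4]$ such that, with $\gamma=c_1\delta$ and $V=F\psi^\gamma$,
\[
\E[V^+;\mathcal A]\le(1-\gamma/4)V.
\]
\end{lemma}

We now pass from one epoch to the whole run. Let $\theta_s\in[0,\pi/2]$ be the angle between the lines spanned by $\tw_s$ and $u_1$. Let $\Gamma_s=(\lambda_1-\Lambda(\tw_s))/\Delta$, so that $\sin^2\theta_s\le\Gamma_s$.

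\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with estimated momentum, and assume \eqref{cond}.
\begin{enumerate}
\item[(i)] If $u_1^T\tw_0\ne0$, then
\[
\frac{\sum_{k\ge2}\E[(u_k^Tx_s)^2]}{\E[(u_1^Tx_s)^2]}\le\frac43\Big(1-\frac{c\delta}{m}\Big)^s\frac{\Gamma_0}{(u_1^T\tw_0)^2}.
\]
\item[(ii)] If $|u_1^T\tw_0|\ge1/2$, there is an event $\Omega$ of probability at least $1-L\sigma^2$ such that, for all $s$,
\[
\E[\Gamma_s;\Omega]\le22\,m\,(1-c\delta)^s\,\Gamma_0.
\]
In particular, $\theta_s\to0$ at a linear rate almost surely on $\Omega$. With probability at least $1-L(\sigma^2+\Gamma_0)$, the cap in \eqref{rule} is never active.
\end{enumerate}
\end{theorem}

Part (i) is global convergence in the ratio-of-expectations sense of \cite{kk19}, at an unaccelerated rate. Part (ii) is the accelerated statement, under the constant-angle assumption also made in \cite{shamir,xu}. For comparison, a noiseless oracle epoch contracts the squared error by $\phi(h_2)^2=1-\Theta(\delta)$ in the worst case. The main point is that \eqref{cond} allows the noise $\sigma^2$ to be far larger than the progress $\delta$.

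\section{Practical Considerations}
\label{sec:prac}

Condition \eqref{cond} involves $\Delta$ only through $\ell$, so a crude lower bound on the gap is enough to set the parameters. The following choice spends about one pass over the data in each inner loop, as the experiments of \cite{kk19} do.

\begin{corollary}\label{cor}
Let $\lambda_1=1$, $\ell=2+\log(n/\Delta)$ and $T=\frac{c_*}{2}\sqrt{n/(R\ell^3)}$, and suppose $T\ge1$. Take any integer $m$ with $\max\{2,\sqrt T\}\le m\le n$, and put $\eta=T/m^2$ and $|S|=\lceil n/m\rceil$. Then \eqref{cond} holds. If $|u_1^T\tw_0|\ge1/2$, we have $\E[\sin^2\theta_s;\Omega]\le\epsilon$ after reading
\[
\mathcal O\Big(\Big(n+\frac{\sqrt{nR\ell^3}}{\Delta}\Big)\log\frac{n}{\Delta\epsilon}\Big)
\]
data vectors.
\end{corollary}

This covers mini-batches as small as one vector. If the number of sequential iterations matters more, take $\eta=1$, $m=1+\lceil\Delta^{-1/2}\rceil$, $\ell=2+\log m$ and $|S|\ge L\ell^3m^3R$. Then $\delta=1$ and \eqref{cond} holds, so $\mathcal O(\Delta^{-1/2}\log(2/(\Delta\epsilon)))$ iterations suffice. This choice uses only the order of magnitude of $\Delta$.

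\section{Comparison with the Oracle Momentum}
\label{sec:oracle}

We compare the two versions of Algorithm~\ref{alg} on explicit datasets.

\subsection{Datasets}

\emph{Dataset A} has a quadratically spaced spectrum, so that resonance cannot be avoided by tuning. Given a small $\Delta$, let $d\ge2+\Delta^{-1/2}$ and
\[
\lambda_1=1,\qquad\lambda_{i+2}=\max\{1/2,\ 1-\Delta-i^2\Delta\}\quad(0\le i\le d-2).
\]
The data are the $2d$ vectors $\pm\sqrt{d\lambda_k}\,u_k$, each repeated equally often. Thus $R=d$, and $n$ is any multiple of $2d$.

\emph{Dataset B} has one resonant eigenspace. It is built for given $\eta\in(0,1)$ and $m\ge3$. Let $d=51$, and let $\lambda_3=\cdots=\lambda_{51}\in(0,1]$ be small enough in terms of $\eta$ and $m$. Define $\lambda_2$ and $\lambda_1$ by
\[
1-\eta+\eta\lambda_3=(1-\eta+\eta\lambda_2)\cos(\pi/m),\qquad\lambda_1=\lambda_2+\Delta.
\]
One third of the data are $\pm\sqrt{3\lambda_1}\,u_1$, one third are $\pm\sqrt{3\lambda_2}\,u_2$, and one third are $\sqrt{3\lambda_3}\sum_{k\ge3}\pm u_k$. Within each third, all sign patterns are equally frequent.

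\subsection{Settings}

To exclude any effect of initialization, we measure both versions by their local mean-square rate and the corresponding cost,
\[
\rho=\limsup_{s\to\infty}\Big(\limsup_{\tw_0\to u_1}\frac{\E\sin^2\theta_s}{\sin^2\theta_0}\Big)^{1/s},\qquad
\mathrm{cost}=\frac{n+(m-1)|S|}{\log(1/\rho)},
\]
with $\mathrm{cost}=\infty$ if $\rho\ge1$. For fixed $s$, we have $u_1^Tx_s\to1$ uniformly in the samples as $\tw_0\to u_1$. Hence the rate in any ratio-of-expectations guarantee is at least $\rho$. For the estimated momentum, the proof of Theorem~\ref{thm:main} shows that $\rho\le1-c\delta$ under \eqref{cond}.

\subsection{Results}

\begin{theorem}\label{thm:lower}
On Dataset A with $\Delta$ below an absolute constant, the oracle momentum has
\[
\mathrm{cost}\gtrsim\min\{n/\Delta,\ R/\Delta^2\}
\]
for every $\eta\in(0,1]$, $m\ge2$ and $|S|\ge1$.
\end{theorem}

Take $d\asymp\Delta^{-1/2}$. For $n\asymp R/\Delta$, the best tuning of the oracle costs $\Omega(R/\Delta^2)$, while the estimated momentum costs $\tilde{\mathcal O}(R/\Delta^{3/2})$. For $n\asymp R/\Delta^{3/2}$, the estimated momentum costs $\tilde{\mathcal O}(R/\Delta^{7/4})$. This is below both the oracle's $\Omega(R/\Delta^2)$ and the cost $n/\sqrt\Delta\asymp R/\Delta^2$ of deterministic heavy ball power iteration. The cap is inactive in the limit defining $\rho$, so these comparisons apply to the uncapped estimate of \cite{kk19}.

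The next theorem shows that the separation also occurs on individual runs.

\begin{theorem}\label{thm:incons}
Fix $\eta\in(0,1)$ and $m\ge3$. There is $c'>0$, depending only on $\eta$ and $m$, such that the following holds on Dataset B whenever $1\le|S|\le c'/\Delta$, for almost every $\tw_0$.
\begin{enumerate}
\item[(i)] With the oracle momentum, $\Prob(\theta_s\to0)=0$.
\item[(ii)] With the estimated momentum, $\limsup_s|\hl_s-\lambda_2|\ge c'/|S|$ almost surely on $\{\theta_s\to0\}$.
\end{enumerate}
\end{theorem}

On Dataset B, condition \eqref{cond} holds once $|S|\ge L'\log^3(1/\Delta)$, where $L'$ depends only on $\eta$ and $m$. Consider any mini-batch size between $L'\log^3(1/\Delta)$ and $c'/\Delta$, and almost any start with $|u_1^T\tw_0|\ge1/2$. The oracle almost surely fails. The estimated momentum converges linearly with probability at least $1-L\sigma^2$, and its estimate is inconsistent on those runs. The proof of (ii) applies to every rule for choosing $\hl_s\in[0,\lambda_1]$ from the past, unless an iterate lands exactly in the span of $u_1$ and $u_2$. Replacing \eqref{rule} by a consistent estimator would therefore destroy convergence.

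\section{Conclusion}

The estimate of $\lambda_2$ in VR HB Power was introduced as a substitute for unavailable information. We have shown that it also acts as a feedback controller. It lets the algorithm tolerate noise far larger than its progress per epoch, which the oracle momentum cannot do in general.

Three limits of these results should be noted. The accelerated rate is proved from a constant-angle start and not from a random one. The lower bounds concern the value $\lambda_2$ and do not exclude a deliberately detuned constant momentum. Finally, they are worst-case statements, so they are compatible with the experiments of \cite{kk19}, in which the oracle was faster.

\appendix
\section{Supplementary Material}
\subsection{Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $w_0=x$, $y_t=w_t/(b^tp_t(0))$ and $N_j=\eta(C_j-C)/b$. The stochastic product in the update equals $Cw_t+(C_t-C)Pw_t$. Solving the linear recurrence, as in \cite{xu,kk19}, gives
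\begin{equation}\label{duhamel}
y_t=\phi_t(H)x+\xi^{(t)},\qquad\xi^{(t)}=\sum_{j=1}^{t-1}G_{t,j}(H)N_jPy_j,\qquad G_{t,j}(h)=\frac{2q_{t-1-j}(h)\,p_j(0)}{p_t(0)}.
\end{equation}
Here $\xi=\xi^{(m)}$, and for fixed $t$ the summands are martingale differences. Since $Px=0$, Lemma~\ref{lem:cheb} yields
\begin{equation}\label{Py}
\|Py_j\|\le\|y_j-x\|\le2g+\|\xi^{(j)}\|,\qquad\|G_{t,j}(H)v\|_*\le\sqrt8\,m\|v\|.
\end{equation}

Split summand $j$ into its $|S|$ single-sample terms. Each has $\|\cdot\|_*$-norm at most $\sqrt8\,m\eta R\|Py_j\|/(b|S|)$. Their conditional second moments add up to at most $8m^2\eta^2K\|Py_j\|^2/b^2$. Let $Y=\max_t(\E\|\xi^{(t)}\|_*^\ell)^{1/\ell}$, which is finite. By Lemma~\ref{lem:pin}, Minkowski's inequality and $m^{1/\ell}\le e$, we get $Y\lesssim\sigma(2g+Y)$. As $\sigma$ is small, $Y\lesssim\sigma g$. Orthogonality of the summands then gives $\E\|\xi\|_*^2\lesssim m^3\eta^2Kg^2/b^2\le\sigma^2g^2/\ell$.
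\end{proof}

Equations \eqref{duhamel} and \eqref{Py} hold for any $\hl\in[0,\lambda_1]$ and do not use \eqref{cond}. By induction on $t$ they give the sure bound
\begin{equation}\label{sure}
\|y_t-x\|\le L''g\le L''\|x-(u_1^Tx)u_1\|,
\end{equation}
where $L''$ depends only on $m$ and an upper bound for $\eta R/b$.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
When the estimate is set to zero by convention, the corresponding $\nu$ is at least $h_d$, and the lower bounds are clear. Otherwise, let $v\ne0$ be the component of $x$ orthogonal to $x^+$. Then
\[
\nu^+=\max\{r(v),r(x^+)\}\ge\tfrac12\big(r(v)+r(x^+)\big).
\]
The sum is the trace of $H\succeq0$ compressed to the plane spanned by $x$ and $x^+$. It is therefore at least $r(y)$ for every $y$ in that plane. The plane contains $z$, and it contains a non-zero vector orthogonal to $u_1$. This proves the lower bounds.

For \eqref{upper}, note that $v$ is also the component of $z=\bar z-\xi$ orthogonal to $x^+$. Since $\bar z\perp u_1$, on $\mathcal A$ the component of $\bar z$ orthogonal to $x^+$ has norm at least $\|\bar z\|/8$. Hence $\|v\|\ge\|\bar z\|/16>0$. Moreover, $\|v\|_H\le\|z\|_H+\|z\|\sqrt{r(x^+)}$ and $\|z\|\le2\|\bar z\|$. Dividing gives the claim.
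\end{proof}

The next two proofs share some estimates. If $\En=0$ then $x^+=x$ and there is nothing to prove, so assume $\En>0$. Abbreviate $\langle f\rangle=\sum_{k\ge2}f(h_k)(u_k^Tx)^2$. Recall that $h_k\ge\delta$ for $k\ge2$ and that $\nu\ge\delta/2$. Lemma~\ref{lem:cheb}(a) gives
\begin{equation}\label{basic}
\delta\En\le U\le\En,\qquad g^2\le\min\{U,J\},\qquad\|\bar z\|\le2g,\qquad\|\bar z\|_H^2\le4U.
\end{equation}
If $\nu\le1$, Lemma~\ref{lem:cheb} gives $1-|\phi(h)|\gtrsim h$ for $h\le1/2$ and $1-|\phi(h)|\gtrsim\nu$ for $h>1/2$. Hence
\begin{equation}\label{small}
\nu\le1:\qquad D\gtrsim Q+\nu W\gtrsim\max\{\nu U,\delta\En\},\qquad\|\bar z\|^2\gtrsim\max\{Q,\delta^2J\}.
\end{equation}
If $\nu>1$, it gives $1-\phi^2\asymp1-\phi\asymp\min\{1,\alpha h\}$ and $\alpha\gtrsim1/m$. Hence
\begin{equation}\label{large}
\nu>1:\qquad D\asymp\langle h\min\{1,\alpha h\}\rangle\gtrsim\max\{g^2,\|\bar z\|_H^2,\delta\En/m\},\qquad\|\bar z\|\asymp g.
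\end{equation}

Let $c_0$ be a small absolute constant, and put
\[
\kappa=c_0/\ell,\qquad\omega=c_0\delta/m^3,\qquad\Gd=\{\|\xi\|_*\le\kappa g\}.
\]
Neither the implied constants below nor $M$ and $c_1$ depend on $c_0$. We choose $c_0$ after them, and $c_*$ last. For $c_*$ small enough, $(L\sigma/\kappa)^\ell\le c_0e^{-3\ell}\le\omega$. Lemma~\ref{lem:noise} and Markov's inequality then give
\begin{equation}\label{bad}
\E\|\xi\|_*^2\le\kappa^2g^2,\qquad\Prob(\Gd^c)\le\omega,\qquad\E[\|\xi\|_*^2;\Gd^c]\le\omega g^2,\qquad\E[\En^+;\Gd^c]\le4\omega\En.
\end{equation}
By \eqref{small} and \eqref{large}, we always have $\omega\En\lesssim c_0D$.

As functions of $x$, the square roots of $Q$, $U$ and $J$ are seminorms bounded by $\|\cdot\|_H$. They do not increase under $\phi(H)$, and $U(\phi(H)x)\ge U-D$. On $\Gd$ this gives $U\le D+2U^++2\kappa^2U$. Together with \eqref{basic}, we obtain
\begin{equation}\label{good}
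\text{on }\Gd:\qquad\En^+\le4\En,\qquad U^+\le4U,\qquad J^+\le4J,\qquad U\lesssim D+U^+.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
\emph{Choice of $M$.} We first show that if $\nu>1$, then $U^+\lesssim D^+$ on $\Gd\cap\{\nu^+\le1\}$.

Suppose $Q\ge W$. Since $\phi\ge1/2$ on $[0,1/2]$, we have $\sqrt{Q^+}\ge\frac12\sqrt{U/2}-\kappa\sqrt U$. Thus $D^+\gtrsim Q^+\gtrsim U\gtrsim U^+$.

Suppose $Q<W$. We have $\|\bar z\|_H^2\asymp\langle h\min\{1,\alpha h\}^2\rangle$. Up to constants, this dominates the part of $g^2$ with $h_k>1/2$, and it dominates $\alpha^2W$. The remaining part of $g^2$ equals $\alpha^2Q<\alpha^2W$. So $\|\bar z\|_H\gtrsim g>0$, and on $\Gd$ we get $\|z\|_H\gtrsim g$ and $\|z\|\le3g$. By \eqref{feedback}, $\nu^+\gtrsim1$, and \eqref{small} gives $D^+\gtrsim U^+$.

Using also \eqref{small}, we can therefore fix $M$ such that
\begin{equation}\label{credit}
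B\ge\min\{1,\nu\}U\ \text{ in every epoch},\qquad B^+\ge U^+\ \text{ on $\Gd$ if $\nu>1$}.
\end{equation}
In both cases below we use $\E\En^+=\En-D+\E\|\xi\|_H^2$.

\emph{Case $\nu>1$.} By convexity, $\E U^+\ge U(\phi(H)x)\ge U-D$. With \eqref{credit} and \eqref{bad}, this gives $\E B^+\ge U-D-4\omega\En$. Therefore
\[
\E F^+\le F-\tfrac34D+\kappa^2g^2+\omega\En\le F-D/2,
\]
where we used $g^2\lesssim D$ and $\omega\En\lesssim c_0D$.

\emph{Case $\nu\le1$.} Now $F=\En-D/4$, so it suffices to prove
\begin{equation}\label{thermo}
\E\|\xi\|_H^2\le D/4+\E B^+/(8M).
\end{equation}
If $D\ge\kappa U$, then $\E\|\xi\|_H^2\le\kappa^2U\le\kappa D$ and we are done. Assume $D<\kappa U$. Then $Q\lesssim\kappa U$ by \eqref{small}, and $U\lesssim U^+$ on $\Gd$ by \eqref{good}.

On $\Gd$, the coordinates of $z$ with $h_k\le1/2$, including $k=1$, have total square at most $2Q+2\kappa^2U\lesssim\kappa U$. The other coordinates have total square at most $2\|z\|_H^2$. So \eqref{feedback} gives $\|z\|_H^2\lesssim\nu^+\max\{\kappa U,\|z\|_H^2\}$. By \eqref{credit}, it follows that on $\Gd$
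\begin{equation}\label{trunc}
X:=\min\{\kappa U,\|z\|_H^2\}\lesssim\kappa\min\{1,\nu^+\}U\lesssim\kappa B^+.
\end{equation}

Next we claim that $\E\|\xi\|_H^2\le\E[X;\Gd]+10\omega\En$. If $\|\bar z\|_H\ge2\kappa\sqrt U$, then $\|\xi\|_H^2\le\kappa^2U\le X$ on $\Gd$, and \eqref{bad} handles $\Gd^c$. Otherwise $\|z\|_H^2\le9\kappa^2U\le\kappa U$ on $\Gd$, so $X=\|z\|_H^2$ there. In that case $\E\xi=0$ gives
\[
\E\|\xi\|_H^2\le\E\|z\|_H^2\le\E[X;\Gd]+2\omega\|\bar z\|_H^2+2\omega g^2,
\]
and the claim follows from \eqref{basic}.

Combining the claim with \eqref{trunc} yields $\E\|\xi\|_H^2\lesssim c_0(\E B^++D)$. This implies \eqref{thermo} for small $c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
We first show that, on $\Gd\cap\mathcal A\cap\{\En^+>0\}$,
\begin{equation}\label{key}
\log\frac{\psi^+}{\psi}\le-1+\frac{LZ}{\delta F}+2\log\frac{F}{F^+}.
\end{equation}
On this event $\En/\En^+\ge1/4$. Also $r(x^+)J^+/\En^+=J^+/\|x^+\|^2\le1$. So whenever $\|\xi\|\le\|\bar z\|/16$, inequalities \eqref{upper} and \eqref{good} give
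\begin{equation}\label{psi}
\psi^+\lesssim1+\frac{\|z\|_H^2\,J}{\|\bar z\|^2\,\En^+}.
\end{equation}

\emph{Case $\nu>1$.} By \eqref{large}, bound \eqref{psi} applies and reads $\psi^+\lesssim1+DJ/(g^2\En^+)$. We have $\nu\alpha^2\ge1/3$ and $1/\alpha\le2\nu$. Treating $\alpha h\le1$ and $\alpha h>1$ separately, we get for $h\ge\delta$
\[
\min\{1,h\}+he^{-2\alpha h}\lesssim(\nu/\delta)\min\{1,\alpha h\}^2.
\]
Hence $J\lesssim\nu g^2/\delta$ and, by Lemma~\ref{lem:cheb}(c), $\En^+\lesssim\nu g^2/\delta+\En/\nu$. Multiply the second bound by $J$ and apply the first to its last term. This gives
\[
J\En^+\lesssim\frac{g^2}{\delta}(\nu J+\En)=\frac{g^2\En\psi}{\delta}.
\]
Moreover, by the Cauchy--Schwarz inequality and $\langle1\rangle\le J/\delta$,
\[
\En^2\le\langle h\min\{1,\alpha h\}\rangle\,\langle\max\{h,1/\alpha\}\rangle\lesssim D\,(\En+\nu J/\delta)\le D\En\psi/\delta.
\]
The last two displays bound the two terms in our estimate of $\psi^+$, so
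\[
\psi^+\lesssim\psi\,\frac{D}{\delta\En}\Big(\frac{\En}{\En^+}\Big)^2.
\]
Now \eqref{key} follows from $F\asymp\En$, $F^+\asymp\En^+$ and $\log y\le y-1$.

\emph{Case $\nu\le1$.} Here $Z/(\delta F)\gtrsim1$ by \eqref{small}, so additive constants in \eqref{key} can be absorbed into $L$. If $\nu^+\le1$, then $\psi^+\le2$ and \eqref{key} holds.

Let $\nu^+>1$, and put $y=U/(\delta\En)\ge1$. Then $B^+=U^+$, so $y\lesssim Z/(\delta F)$ by \eqref{good}. If $W\le\En/2$, then $Q\ge\delta\En/2=U/(2y)$. If $W>\En/2$, then $\delta\ge1/(2y)$. In either situation, \eqref{basic}, \eqref{small} and $J\le\En$ give
\[
\|\bar z\|^2\gtrsim\max\{\delta J/y,\ g^2/y^2\}.
\]
If $\|\xi\|\le\|\bar z\|/16$, then \eqref{psi} and $\|z\|_H^2\lesssim U$ give $\psi^+\lesssim1+y^2\En/\En^+\lesssim y^2(F/F^+)^2$. Otherwise $\kappa g\gtrsim g/y$. Then $y\gtrsim1/\kappa\ge\ell$, and so $\log\psi^+\le\log(1+m^2)\le2\ell\lesssim y$. Both alternatives imply \eqref{key}.

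\emph{Conclusion.} Let $t=F^+/F$. On $\Gd$, both $t$ and $Z/F$ are bounded by absolute constants. We also have $t^{1-2\gamma}\le2\gamma+(1-2\gamma)t$. So for small $c_1$, inequality \eqref{key} gives on $\Gd\cap\mathcal A$
\[
\frac{V^+}{V}\le e^{-\gamma}t^{1-2\gamma}e^{Lc_1Z/F}\le e^{-\gamma}\Big(2\gamma+(1-2\gamma)\Big(t+\frac{Z}{2F}\Big)\Big).
\]
This is trivial if $\En^+=0$. The right side is non-negative everywhere, and by Lemma~\ref{lem:balance} its expectation is at most $e^{-\gamma}\le1-\gamma/2$.

Finally, $(\psi^+)^\gamma\le(1+m^2)^{1/4}\le m$, so \eqref{bad} gives $\E[V^+;\Gd^c]\le4m\omega\En\le6c_0\delta V$. Taking $c_0\le c_1/24$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Lemma~\ref{lem:balance} and $D\gtrsim\delta\En/m$ give $\E F_s\le(1-c\delta/m)^s\En_0$. The numerator is at most $\E\En_s/h_2$, and $\En_0/h_2=\Gamma_0$. Since $\phi(0)=1$, the sequence $u_1^Tx_s$ is a martingale. Hence the denominator is at least $(u_1^T\tw_0)^2$.

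(ii) Choose the sign of $u_1$ so that $u_1^Tx_0\ge1/2$. Let $s_*$ be the first $s$ with $u_1^Tx_s<1/4$ or $\|x_s\|>2$, and let $\Omega=\{s_*=\infty\}$. Any epoch that ends before $s_*$ satisfies $\mathcal A$. For $s<s_*$ we have $\Gamma_s\le16\En_s/h_2\le22F_s/h_2$. As $F_s\le V_s$ and $V_0\le m\En_0$, Lemma~\ref{lem:rate} gives
\begin{equation}\label{stopped}
\E[\Gamma_s;s<s_*]\le22\,m\,(1-\gamma/4)^s\Gamma_0.
\end{equation}
This proves the displayed bound. Almost sure linear convergence on $\Omega$ follows from Markov's inequality and the Borel--Cantelli lemma.

To bound $\Prob(\Omega^c)$, we claim that $(\delta+\En)g^2\lesssim D$ whenever $\|x\|\le2$. For $\nu\le1$ this follows from $D\gtrsim\nu g^2$ and $\nu\ge\max\{\delta/2,\En/4\}$. For $\nu>1$ we have $g^2\lesssim D$. In addition, Chebyshev's sum inequality for the increasing functions $h$ and $\min\{1,\alpha h\}$ gives
\[
\En g^2\le\langle h\rangle\langle\min\{1,\alpha h\}\rangle\le\|x\|^2\langle h\min\{1,\alpha h\}\rangle\lesssim D.
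\]
This proves the claim.

By Lemma~\ref{lem:balance} and concavity, $\E\log(\delta+F^+)\le\log(\delta+F)-D/(2(\delta+\En))$. Summing over epochs and using Lemma~\ref{lem:noise}, we obtain
\[
\E\sum_{s<s_*}\|\xi_s\|^2\lesssim\frac{\sigma^2}{\ell}\,\E\sum_s\frac{D_s}{\delta+\En_s}\le\frac{2\sigma^2}{\ell}\log\Big(1+\frac{m^2}{\delta}\Big)\lesssim\sigma^2.
\]
Write $\bar x_j=x_{j+1}-\xi_j$. This vector is known at the start of epoch $j$, and $\|\bar x_j\|\le\|x_j\|$. Then
\[
u_1^Tx_s=u_1^Tx_0+\sum_{j<s}u_1^T\xi_j,\qquad\|x_s\|^2\le1+2\sum_{j<s}\bar x_j^T\xi_j+\sum_{j<s}\|\xi_j\|^2.
\]
If $s_*<\infty$, one of these three sums exceeds $1/4$ in absolute value at $s=s_*$. Doob's inequality for the two stopped martingales, and Markov's inequality for the last sum, give $\Prob(\Omega^c)\lesssim\sigma^2$.

The cap is inactive when $\Gamma_s\le1/2$. Since $F_s$ is a non-negative supermartingale, $\Prob(\sup_sF_s>h_2/44)\le44\Gamma_0$. This proves the last statement.

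We also record the consequence used in Section~\ref{sec:oracle}. For fixed $s$, bound \eqref{sure} shows that $s_*>s$ surely when $\tw_0$ is close enough to $u_1$. As $\Gamma_0\le\lambda_1\sin^2\theta_0/\Delta$, inequality \eqref{stopped} gives $\rho\le1-\gamma/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $b=1$ and $\delta=\min\{1,T\Delta\}\ge\Delta$, so the stated $\ell$ is admissible. From $\E(a_ia_i^T-C)^2\preceq RC$ we get $K\le R/|S|$. Since $m|S|\ge n\ge\ell R$,
\[
\sigma\le T\big(\sqrt{\ell R/n}+\ell R/n\big)\le2T\sqrt{\ell R/n}=c_*/\ell.
\]
An epoch reads at most $3n$ vectors, and $\Gamma_0\le1/\Delta$. The result follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $b=1$, $\mu=1-\eta\Delta$ and $\nu=h_2=\eta m^2\Delta$. Define $\tau>0$ by $\cosh\tau=1/\mu$, so that $\tau^2\asymp\eta\Delta$.

Fix $k\ge2$ and start from $u_1+\iota u_k$ with $\iota\to0$. Every $C_t$ is diagonal in the eigenbasis. By induction in \eqref{duhamel}, we have $y_t=u_1+\iota Y_tu_k+\mathcal O(\iota^2)$ and $Py_t=\iota(Y_t-1)u_k+\mathcal O(\iota^2)$, where
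\[
Y_t=\phi_t(h_k)+\sum_{j=1}^{t-1}G_{t,j}(h_k)(N_j)_{kk}(Y_j-1).
\]
Successive epochs multiply $\iota$ by independent copies of $Y_m$, so $\rho\ge\E Y_m^2$. The entry $(N_j)_{kk}$ has variance $\eta^2(d-1)\lambda_k^2/|S|$, and $\E Y_j=\phi_j(h_k)$. Therefore
\begin{equation}\label{rho}
\rho\ge\phi(h_k)^2+\frac{\eta^2R}{8|S|}\sum_{j=1}^{m-1}G_{m,j}(h_k)^2\big(1-\phi_j(h_k)\big)^2.
\end{equation}
Assume $\rho<1$, and let $c_2$ be a small absolute constant. There are three cases.

\emph{Case $\eta m^2\le100$.} Taking $k=2$ gives $\rho\ge(1-100\Delta)^2$ by Lemma~\ref{lem:cheb}(a). Hence $\mathrm{cost}\gtrsim n/\Delta$.

\emph{Case $\eta m^2>100$ and $h_2\le c_2$.} We locate a resonant eigenvalue. Let
\[
i=\Big\lfloor\sin\Big(\frac{\pi}{2m}\Big)\sqrt{\frac{2\mu}{\eta\Delta}}\Big\rfloor\le\frac{1}{4\sqrt\Delta},\qquad k=i+2.
\]
Then $1-h_k/m^2=\mu-\eta\Delta i^2=\mu\cos\vartheta$, where $\sin(\vartheta/2)=i\sqrt{\eta\Delta/(2\mu)}$. By the choice of $i$, we have $0\le\pi-m\vartheta\lesssim\sqrt{h_2}$. The Chebyshev formulas give
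\[
\phi_j(h_k)=\frac{\cos j\vartheta}{\cosh j\tau},\qquad G_{m,j}(h_k)=\frac{2}{\mu}\,\frac{\sin((m-j)\vartheta)}{\sin\vartheta}\,\frac{\cosh j\tau}{\cosh m\tau}.
\]
For small $c_2$ we get $\phi(h_k)^2\ge1-Lh_2\ge1/2$, and so $\log(1/\rho)\lesssim h_2$. For $m/2\le j\le3m/4$ we get $\phi_j(h_k)\le1/2$ and $G_{m,j}(h_k)\gtrsim m$. Since $m>10$, the sum in \eqref{rho} is $\gtrsim m^3$. Thus $\rho<1$ forces $\eta^2m^3R/|S|\lesssim h_2$, that is, $m|S|\gtrsim h_2R/\Delta^2$. Hence $\mathrm{cost}\gtrsim R/\Delta^2$.

\emph{Case $h_2>c_2$.} Then $m\tau\ge2c_3$ for an absolute constant $c_3\le1$, and $c_3/\tau\ge1$ when $\Delta$ is small. Take $k=2$ and $j=m-i$ with $1\le i\le c_3/\tau$. Then $j\tau\ge c_3$, and
\[
1-\phi_j(h_2)=1-\frac{1}{\cosh j\tau}\gtrsim1,\qquad G_{m,j}(h_2)=\frac{2i\cosh j\tau}{\mu\cosh m\tau}\ge2ie^{-i\tau}\gtrsim i.
\]
So \eqref{rho} gives
\[
\rho\gtrsim\frac{\eta^2R}{|S|\tau^3}\asymp\frac{R\tau}{|S|\Delta^2}\gtrsim\frac{R}{m|S|\Delta^2}.
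\]
Since $\log(1/\rho)\le1/\rho$, we again obtain $\mathrm{cost}\gtrsim R/\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incons}]
In this proof, implied constants may depend on $\eta$ and $m$, but not on $\lambda_3$, $\Delta\le1$ or $|S|$. We choose $\lambda_3$ first and $c'$ second.

Let $\chi$ and $\chi^{(j)}$ be the components of $x$ and $y_j$ in the span of $u_3,\ldots,u_{51}$, which we call the block. Each $N_j$ preserves the block and has norm $\lesssim\lambda_3$ on it. The block component of $Py_j$ is $\chi^{(j)}-(x^Ty_j/\|x\|^2)\chi$, and the scalar here is bounded by \eqref{sure}. Induction in \eqref{duhamel} then shows that, surely and for every $\hl\in[0,\lambda_1]$,
\begin{equation}\label{block}
\chi^+=\phi(h_3)\chi+\zeta,\qquad\|\zeta\|\lesssim\lambda_3\|\chi\|,\qquad\E\zeta=0.
\end{equation}
The quantities $\phi(h_3)$ and $G_{m,1}(h_3)$ are Lipschitz in $(\hl,\Delta)$. At $(\lambda_2,0)$ they equal $-1$ and $2$. As $\Delta\le c'/|S|$, for small $c'$ we get
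\begin{equation}\label{near}
|\hl-\lambda_2|\le c'/|S|\quad\Longrightarrow\quad|1+\phi(h_3)|\lesssim c'/|S|,\quad\phi(h_3)\le-\tfrac12,\quad G_{m,1}(h_3)\ge1.
\end{equation}

\emph{Step 1: an accurate estimate is unstable.} Let $\mathcal N$ be the set of states with $\chi\ne0$, $|\hl-\lambda_2|\le c'/|S|$ and $\theta\le\theta_*$, where $\theta_*>0$ is chosen below. Let $a_i$ be a uniform sample, and let $e,y$ be unit vectors in the block. A Rademacher sum of unit variance has fourth moment at most $3$, so
\[
\E\|(a_ia_i^T-C)y\|^2=146\lambda_3^2,\qquad\E\big(e^T(a_ia_i^T-C)y\big)^2\le9\lambda_3^2.
\]
On the block, each $G_{m,j}(H)$ is a scalar. With $e=\chi/\|\chi\|$, orthogonality of the single-sample terms in \eqref{duhamel} therefore gives $\E(e^T\zeta)^2\le\E\|\zeta\|^2/16$.

The block component of $Py_1$ is $(r(x)-h_3)\chi/m^2$. It has norm $\gtrsim\|\chi\|$ for small $\theta_*$. In $\mathcal N$, the term $j=1$ alone thus gives $\E\|\zeta\|^2\gtrsim\lambda_3^2\|\chi\|^2/|S|$.

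Put $\zeta'=\zeta/(\phi(h_3)\|\chi\|)$. For small $\lambda_3$ we have $\|\zeta'\|\le1/5$ in $\mathcal N$. Apply $\log(1+t)\ge t-t^2$, valid for $t\ge-1/2$, to $t=2e^T\zeta'+\|\zeta'\|^2$. This yields
\[
\E\log\|e+\zeta'\|^2\ge\E\|\zeta'\|^2-8\E(e^T\zeta')^2-2\E\|\zeta'\|^4\ge\tfrac25\E\|\zeta'\|^2\gtrsim\lambda_3^2/|S|.
\]
In $\mathcal N$ we also have $|\log\phi(h_3)^2|\lesssim c'/|S|$ by \eqref{near}, and $|u_1^Tx^+/u_1^Tx-1|\lesssim\tan\theta_*$ by \eqref{sure}. Take $c'$ to be a small multiple of $\lambda_3^2$, and $\theta_*$ a small multiple of $\lambda_3^2/|S|$. While the state is in $\mathcal N$, the increments of
\[
\Xi_s=\log\big(\|\chi_s\|^2/(u_1^Tx_s)^2\big)
\]
are then bounded, and their conditional means are at least a positive constant.

By the strong law for bounded martingale differences, $\Xi_s\to\infty$ almost surely on the event that the state eventually stays in $\mathcal N$. But $\Xi_s\le2\log\tan\theta_*$ in $\mathcal N$, so this event has probability zero. Both parts of the theorem follow once we show that $\chi_s$ never vanishes.

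\emph{Step 2: the block component never vanishes.} For the oracle and $\chi_0\ne0$, this follows from \eqref{block} and \eqref{near}.

For the estimated momentum, fix a number of epochs and their samples. Fix also, for each epoch, one of the three formulas $\hl_s=0$, $\hl_s=\Lambda(v_s)$ or $\hl_s=\Lambda(\tw_s)$, with $\hl_0=0$. The iterates are then rational functions of $x_0$. There are countably many such choices, and every actual run follows one of them. It therefore suffices to find, for each choice, one $x_0$ at which all denominators and all $\chi_s$ are non-zero.

Take $x_0=u_1+\iota u_3$ with $\iota\to0$. The $u_2$ coordinate remains zero, and $x_s\to u_1$ by \eqref{sure}. Provided $v_s\ne0$, the three formulas thus tend to $0$, $\lambda_3$ and $\lambda_1$. At $\hl=\lambda_1$, \eqref{near} gives $\phi(h_3)\le-1/2$. At the other two limits, $\mu\le a:=1-h_3/m^2$, where $1/4\le a\le\cos(\pi/m)$. The expansion
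\[
p_m(h_3)=\sum_i\binom{m}{2i}a^{m-2i}(a^2-\mu^2)^i
\]
then gives $(a/2)^m\le\phi(h_3)\le a^m$. In all three cases $|\phi(h_3)|\gtrsim1$ and $1-\phi(h_3)\gtrsim1$.

For small $\lambda_3$ and small $\iota$, \eqref{block} now gives $\chi_{s+1}\ne0$ and $\|\chi_{s+1}-\chi_s\|\gtrsim\|\chi_s\|$. Since $u_1^Tx_{s+1}/u_1^Tx_s\to1$, the two iterates are linearly independent, and so $v_{s+1}\ne0$. Induction on $s$ completes the proof.
\end{proof}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:cheb}
Let $\nu,h\in[0,m^2]$ and $1\le t\le m$.
\begin{enumerate}
\item[(a)] $(1+2\nu)^{-1/2}\le\alpha\le1$, $|\phi_t(h)|\le1$, and $1-\phi_t(h)\le\alpha h$.
\item[(b)] $(1+h)G_{t,j}(h)^2\le8m^2$ for $1\le j<t$.
\item[(c)] $\phi(h)^2\le\max\{e^{-2\alpha h},1/(1+\nu)\}$. If $\alpha h\le1$, then $0\le\phi(h)\le e^{-\alpha h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity we may assume $0<\mu<1$. Let $\cosh\tau=1/\mu$, so that $m^2\tanh^2\tau=m^2(1-\mu^2)\in[\nu,2\nu]$. Let $\mathsf T_t$ and $\mathsf U_t$ be the Chebyshev polynomials of the first and second kind, and let $a=1-h/m^2\in[0,1]$. Then $p_t(h)=\mu^t\mathsf T_t(a/\mu)$ and $q_t(h)=\mu^t\mathsf U_t(a/\mu)$. Hence $|p_t(h)|\le p_t(0)$, $|q_t(h)|\le q_t(0)$, and
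\[
p_t(0)=\mu^t\cosh t\tau,\qquad\frac{q_{t-1}(0)}{p_t(0)}=\frac{\tanh t\tau}{\tanh\tau}\le t,\qquad p_t'(h)=-\frac{t\,q_{t-1}(h)}{m^2}.
\]

(a) These formulas give $\alpha=\tanh(m\tau)/(m\tanh\tau)\le1$ and $|\phi_t'|\le\alpha$ on $[0,m^2]$. From $\sinh m\tau\ge m\tanh\tau$ we get $\alpha^2\ge1/(1+m^2\tanh^2\tau)\ge1/(1+2\nu)$.

(b) Pell's identity reads $p_i^2+(\mu^2-a^2)q_{i-1}^2=\mu^{2i}$. Using it at $h$ and then at $0$, we obtain
\[
(1-a^2)q_{i-1}(h)^2\le(1-\mu^2)q_{i-1}(0)^2+\mu^{2i}=p_i(0)^2.
\]
Since $h\le m^2(1-a^2)$ and $|q_{i-1}(h)|\le m\,p_i(0)$ for $i\le m$, it follows that $(1+h)q_{i-1}(h)^2\le2m^2p_i(0)^2$. Take $i=t-j$ and use $p_{t-j}(0)p_j(0)\le p_t(0)$.

(c) The roots $\varrho_i$ of $\phi$ are real and positive, so $\phi(h)=\prod_i(1-h/\varrho_i)$ with $\sum_i1/\varrho_i=\alpha$. The smallest root is therefore at least $1/\alpha$, and up to that root $0\le\phi(h)\le e^{-\alpha h}$. Beyond it we have $0\le a\le\mu$, so $\phi(h)^2\le1/\cosh^2m\tau\le1/(1+\nu)$.
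\end{proof}

\begin{lemma}[{Pinelis \cite[Theorem 4.1]{pinelis}}]\label{lem:pin}
Let $X_i$ be finitely many martingale differences with values in a Hilbert space, adapted to a filtration $(\mathcal F_i)$. For every $\ell\ge2$,
\[
\Big(\E\Big\|\sum_iX_i\Big\|^\ell\Big)^{1/\ell}\lesssim\sqrt\ell\,\Big(\E\Big(\sum_i\E\big[\|X_i\|^2\mid\mathcal F_{i-1}\big]\Big)^{\ell/2}\Big)^{1/\ell}+\ell\,\Big(\E\max_i\|X_i\|^\ell\Big)^{1/\ell}.
\]
\end{lemma}

\end{document}
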